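# The Memory Cost of Deterministic k-Medians over High-Dimensional Dynamic Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract** Counters attached to fixed regions of space give a summary that ignores arrival order and supports deletions. We ask how much memory these properties cost for Euclidean $k$-medians when the answer must be correct on every input. We consider deterministic one-pass algorithms that either accept deletions or have an order-independent state, on at most $n$ updates from $\{0,\dots,\Delta-1\}^d$. Factors polynomial in $d\log(n\Delta)$ are ignored. For $2\le\alpha\le\sqrt{\log k}$, we prove that $k^{1+\Theta(1/\alpha^2)}$ bits are necessary and sufficient for an $\alpha$-approximation. The best ratio with memory linear in $k$ is therefore $\Theta(\sqrt{\log k/\log\log k})$, whereas randomized algorithms reach $1+\epsilon$. For the ratio $1+\epsilon$, the optimal exponent of $k$ is $\epsilon^{-2+o(1)}$ as $\epsilon\to0$. The upper bounds use signed sums of grid cell counts. They concern memory only, since the signs are fixed non-explicitly and queries use exhaustive search. For each fixed ratio, the lower bounds hold in dimension $O(\log k)$ on streams of length polynomial in $k$.

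**Keywords** data streams, $k$-medians, deterministic sketch, lower bounds

## 1 Introduction

Network monitors, sensor systems and transaction databases produce more points than can be stored, and records are often withdrawn as well as added. A set of $k$ medians is a standard description of such data. The classical way to compute it is to cut the stream into segments, cluster each segment, and cluster the results again [2, 3].

Chong *et al.* [1] objected that this accumulates errors, and proposed to divide space instead of time. They keep a count and a representative for each cell of a grid, and cluster only on demand. They prove a constant ratio when the cells are *dominant*, meaning that the points of a cell share their nearest optimal median. In high dimension there are exponentially many cells and dominance is not guaranteed, so they retain the dense cells heuristically. Their underlying question is left open: how many order-independent counters are needed for a good approximation on every input?

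For randomized algorithms the answer is known. Memory nearly linear in $k$ gives a $(1+\epsilon)$-approximation under deletions [9], even against an adaptive adversary [10]. A deterministic algorithm can do the same for insertions if it may depend on their order: it applies merge-and-reduce [3] to small coresets [4] found by exhaustive search. For deterministic algorithms with deletions, we know of no earlier constant ratio with memory polynomial in $k$ and $d$. Nor do we know of a lower bound with an exponent of $k$ above one.

We supply both. Below, $\Lambda=d\log_2(n\Delta)$, and all algorithms are deterministic and either accept deletions or are order-independent.

- We give a grid-based sketch that needs no assumption on the data. It achieves any ratio $\alpha\ge2$ with $k^{1+O(1/\alpha^2)}(\alpha\Lambda)^{O(1)}$ bits, and any fixed ratio $1+\epsilon<2$ with $k^{O(1/\epsilon^2)}\Lambda^{O(1)}$ bits (Theorem 2). The sketch is non-explicit, and we do not bound its query time.
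- We prove that ratio $\alpha$ requires $\Omega(\alpha^{-2}k^{1+\Omega(1/\alpha^2)})$ bits, already on $\{0,1\}^{O(\log k)}$ with $(\alpha k)^{O(1)}$ updates (Theorem 3). This holds for all such algorithms, even if they report only the medians. Thus no constant ratio is possible with $k\Lambda^{O(1)}$ bits.
- For every $\delta>0$, every small fixed $\epsilon$ and large $k$, we prove that ratio $1+\epsilon$ requires $k^{\Omega(\epsilon^{-2+\delta})}$ bits (Theorem 4). This bound builds on a theorem of Sherstov [22] and on its use by Jayaram *et al.* [24].

Section 2 fixes the model. Section 3 analyzes the sketch, and Section 4 bounds its size. Section 5 proves the lower bounds. Related work and conclusions are in Sections 6 and 7.

## 2 Problem Definition

Let $U=\{0,\dots,\Delta-1\}^d$ with $\Delta\ge2$, and let $n\ge2$. A *data set* $P$ is a multiset over $U$, identified with its vector of multiplicities. For a nonempty set $M\subset\mathbb R^d$ of at most $k$ medians, put
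$$\operatorname{dist}(x,M)=\min_{c\in M}\|x-c\|_2,\qquad C_M(P)=\sum_xP(x)\operatorname{dist}(x,M).$$
Let $\mathrm{OPT}(P)=\min_MC_M(P)$. The set $M$ is an *$\alpha$-approximation* if $C_M(P)\le\alpha\,\mathrm{OPT}(P)$. Some optimal set lies in the box $[0,\Delta-1]^d$, because projecting onto the box increases no distance to $U$.

An *algorithm with $s$ bits* is a deterministic automaton with at most $2^s$ states. It may depend on $k,d,\Delta,n$ and $\alpha$. Its next state is a function of its current state and the update, and its output is a function of its state. The work needed to evaluate these functions is not charged.

**Definition 1.** *An algorithm is* dynamic *if it is correct on every stream of at most $n$ updates, each of which inserts a point or deletes a point that is present. It is* order-independent *if it is correct on every stream of at most $n$ insertions and its state depends only on the resulting multiset.*

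Our upper bounds have both properties. Our lower bounds need only one of them.

## 3 Signed Grid Sketch and Its Approximation

Throughout Sections 3 and 4, $a>1$ and $0<\eta\le1/50$ are parameters.

### 3.1 Signed Grid Sketch

Let $r_j=(\eta/a)(1+\eta)^j$, and let $L$ be the least integer with $r_L>\Delta\sqrt d$. Then $L=O(\eta^{-1}\log(a\Delta d/\eta))$. Level $j\in\{0,\dots,L-1\}$ uses a grid whose width $w_j$ is the largest integer power of two not exceeding $\eta r_j/(2\sqrt d)$.

A point is shared among neighboring cells. Let $S_j(x)$ be the distribution of the grid vertex
$$w_j\lfloor x/w_j+(t,\dots,t)\rfloor,\qquad t\text{ uniform in }[0,1).$$
It has two properties.

**(G1)** $S_j(x)$ is supported on at most $d+1$ vertices, each within distance $\eta r_j/2$ of $x$. Indeed, each coordinate changes at most once as $t$ grows, and stays within $w_j$ of the same coordinate of $x$.

**(G2)** $S_j(x)$ has mass at most $4d\|x-y\|_2/(\eta r_j)$ outside the support of $S_j(y)$. Indeed, a common $t$ gives different vertices with probability at most $\|x-y\|_1/w_j$.

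*Example 1.* For $d=2$ and $w_j=4$, the point $(1,3)$ gives weights $1/4$, $1/2$ and $1/4$ to the vertices $(0,0)$, $(0,4)$ and $(4,4)$.

The cell counts of level $j$ are $S_j(P)=\sum_xP(x)S_j(x)$. They are indexed by a set $V_j$ of at most $(d+1)\Delta^d$ vertices. Since $w_0\le1$, we have $S_0(P)=P$.

A *stripe* is a function $\chi(v)=\operatorname{sign}\cos(\langle\omega,v\rangle+b)$, with $\operatorname{sign}0=1$. Each level has $m$ fixed stripes $\chi_{j,1},\dots,\chi_{j,m}$. The *sketch* of $P$ consists of $|P|$ and the $Lm$ counters $\langle S_j(P),\chi_{j,i}\rangle$.

### 3.2 Coverage

We replace dominance by a soft test of whether a cell is close to some median. Set
$$z=\sqrt{2\ln(1/\eta)},\qquad u_1=\frac{2\big(z+a\sqrt{2\ln(k/\eta)}\big)}{a^2-1},\qquad u_2=\sqrt{8\ln(4dL/\eta)},$$
$$u=\sqrt{u_1^2+u_2^2},\qquad K=e^{u^2/2+uz},\qquad \tau=\frac{\eta}{8adL\sqrt{k(K+d+1)}}.\tag{1}$$

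Fix a level $j$. Let $\rho=(1+\eta)r_j$ and $\sigma=\rho/u$. Let $p_v$ be the density of the Gaussian $N(v,\sigma^2I)$, and let $H_v=\{(y,t):0\le t\le p_v(y)\}$ be the region under its graph. For $\nu\in\mathbb R^{V_j}$, let $\|\nu\|_*$ be the $L^2$ norm of $\sum_v\nu(v)\mathbf 1_{H_v}$. Thus
$$\|\nu\|_*^2=\sum_{v,v'}\nu(v)\nu(v')\int\min(p_v,p_{v'}).\tag{2}$$

**Definition 2.** *The stripes of level $j$ are* good *if every $\nu\in\mathbb R^{V_j}$ orthogonal to all of them satisfies $\max(\|\nu\|_2,\|\nu\|_*)\le\tau\|\nu\|_1$.*

Given medians $M$, let $M'$ be the union of the supports of $S_j(c)$ for $c\in M$, so that $|M'|\le k(d+1)$. The *coverage* of a vertex $v$ is
$$g_j(v)=\int\min(p_v,F),\qquad\text{where }F=\max\Big\{\max_{c\in M}Kp_c,\ \max_{c\in M'}p_c\Big\}.$$
It lies in $[0,1]$ however many medians are close to $v$, and it equals $1$ on $M'$.

**Lemma 1.**

(a) *$|\langle\nu,g_j\rangle|\le\sqrt{k(K+d+1)}\,\|\nu\|_*$ for all $\nu\in\mathbb R^{V_j}$.*

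(b) *If $\operatorname{dist}(v,M)\le\rho$, then $g_j(v)\ge1-\eta$. If $\operatorname{dist}(v,M)\le\rho/2$, then $g_j(v)\ge1-\eta/(4dL)$.*

(c) *If $\operatorname{dist}(v,M\cup M')\ge a\rho$, then $g_j(v)\le2\eta$.*

*Proof.* (a) The inner product is the integral of $\sum_v\nu(v)\mathbf 1_{H_v}$ over the region under $F$. This region has measure at most $kK+k(d+1)$. Apply Cauchy–Schwarz.

(b) Let $c\in M$ be nearest to $v$, and let $y=\|v-c\|_2/\sigma$. The case $y=0$ is trivial. Under $p_v$, the variable $\ln(p_v/p_c)$ is normal with mean $y^2/2$ and variance $y^2$. Hence, for $0<y\le u$,
$$1-g_j(v)\le\Pr[\ln(p_v/p_c)>\ln K]\le\exp\Big(-\frac12\Big(\frac{\ln K-y^2/2}{y}\Big)^2\Big).$$
The inner fraction is at least $z$, which gives the bound $\eta$. If $y\le u/2$, it is at least $3u/4$, and $e^{-9u^2/32}\le e^{-u_2^2/8}=\eta/(4dL)$.

(c) Put $Y=au$. For $\|v-c\|_2\ge a\rho$, $\theta\in[0,1]$ and $\kappa>0$,
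$$\int\min(p_v,\kappa p_c)\le\kappa^\theta\int p_v^{1-\theta}p_c^\theta\le\kappa^\theta e^{-\theta(1-\theta)Y^2/2}.$$
For $c\in M$, take $\kappa=K$ and $\theta=1/2-(\ln K)/Y^2$. Then
$$\theta Y=\frac{(a^2-1)u/2-z}{a}\ge\sqrt{2\ln(k/\eta)},$$
and the bound equals $e^{-\theta^2Y^2/2}\le\eta/k$.

For $c\in M'$, take $\kappa=1$ and $\theta=1/2$. Since $a^2u_1^2/8\ge\ln(k/\eta)$, the bound is at most $(\eta/k)\cdot\eta/(4dL)$. Each of $M$ and $M'$ therefore contributes at most $\eta$ in total. □

**Theorem 1.** *Suppose the stripes of all levels are good. If $P$ and $Q$ have the same sketch, then $C_M(Q)\le a(1+26\eta)\,C_M(P)$ for every set $M$ of at most $k$ medians in the box.*

*Proof.* We first approximate the distance to $M$ by a sum of coverages. For $x\in U$, write $\delta_x=\operatorname{dist}(x,M)<r_L$ and $h_j(x)=1-\langle S_j(x),g_j\rangle\in[0,1]$. Lemma 1 and (G1) give the following bounds.

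- If $\delta_x\ge a(1+2\eta)r_j$, then $h_j(x)\ge1-2\eta$.
- If $\delta_x\le r_j$, then $h_j(x)\le\eta$.
- If $\delta_x\le r_j/4$, then $h_j(x)\le\frac{\eta}{4dL}\cdot\frac{4d\delta_x}{\eta r_j}=\frac{\delta_x}{Lr_j}$. This also uses (G2) and the fact that $g_j=1$ on $M'$.

Define
$$G(x)=\min(\delta_x,r_0)+\sum_{j<L}\eta r_jh_j(x),$$
and note that $\eta r_j=r_{j+1}-r_j$. The first term and the levels with $r_j<\delta_x$ contribute at most $(1+\eta)\delta_x$. The levels with $\delta_x\le r_j<4\delta_x$ contribute at most $5\eta\delta_x$, and the remaining levels at most $\eta\delta_x$. In the other direction, put $\delta'=\delta_x/(a(1+2\eta))$. The first term and the levels with $r_j\le\delta'$ contribute at least $(1-2\eta)\delta'$. Therefore
$$(1-4\eta)\,\delta_x/a\le G(x)\le(1+7\eta)\,\delta_x.\tag{3}$$

Next we show that the sketch nearly determines $\langle P,G\rangle$. Let $Z=C_M(P)+C_M(Q)$ and $\nu_j=S_j(P)-S_j(Q)$. The vector $\nu_j$ is orthogonal to the stripes of level $j$. So its $\ell_1$ mass on any $k(d+1)$ vertices is at most $\sqrt{k(d+1)}\,\tau\|\nu_j\|_1\le\|\nu_j\|_1/2$. Applying this to $M'$ and using (G2), we get
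$$\|\nu_j\|_1\le8dZ/(\eta r_j).$$
Since $|P|=|Q|$, Lemma 1(a) and (1) yield
$$\eta r_j|\langle P-Q,h_j\rangle|=\eta r_j|\langle\nu_j,g_j\rangle|\le\eta Z/(aL).$$

At most $k$ points of $U$ have $\delta_x<1/2$, and $P+Q$ has mass at most $2Z$ on the other points. The same argument applied to $\nu_0=P-Q$ gives $\|P-Q\|_1\le4Z$. The first term of $G$ thus contributes at most $4r_0Z=4\eta Z/a$. Altogether $|\langle P-Q,G\rangle|\le5\eta Z/a$.

With (3), this gives $(1-9\eta)C_M(Q)\le a(1+12\eta)C_M(P)$. Finally, $(1+12\eta)/(1-9\eta)\le1+26\eta$ for $\eta\le1/50$. □

## 4 Computing k-Medians over Dynamic Streams

### 4.1 Choosing the Stripes

Draw a stripe of level $j$ as follows. The phase $b$ is uniform in $[0,2\pi)$. With probability $1/2$, the frequency $\omega$ is uniform in $[0,2\pi/w_j)^d$. Otherwise it is a standard Gaussian vector divided by $2\sigma\sin\varphi$, where $\varphi$ is uniform in $(0,\pi/2)$.

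**Lemma 2.** *Let $N=(d+1)\Delta^d$. For some $m=\Theta(\tau^{-2}\log N\cdot\log^2(\tau^{-1}\log N))$, a list of $m$ independent stripes is good with probability at least $1-1/m$.*

*Proof.* Put $\hat\nu(\omega)=\sum_v\nu(v)e^{i\langle\omega,v\rangle}$. For uniform $\omega$, we have $\mathbb E|\hat\nu(\omega)|^2=\|\nu\|_2^2$. For the second kind of frequency we use Craig's formula [16]:
$$\Pr[N(0,1)>y]=\frac1\pi\int_0^{\pi/2}e^{-y^2/(2\sin^2\varphi)}\,d\varphi\qquad(y\ge0).$$
It gives
$$\int\min(p_v,p_{v'})=2\Pr\Big[N(0,1)>\frac{\|v-v'\|_2}{2\sigma}\Big]=\mathbb E\,e^{i\langle\omega,v-v'\rangle},$$
so $\mathbb E|\hat\nu(\omega)|^2=\|\nu\|_*^2$ by (2). The function $\operatorname{sign}\cos$ has Fourier coefficients $2/\pi$ at $\pm1$. Parseval's identity in $b$ therefore shows that a random stripe $\chi$ satisfies
$$\mathbb E\langle\nu,\chi\rangle^2\ge\frac4{\pi^2}\big(\|\nu\|_2^2+\|\nu\|_*^2\big).\tag{4}$$

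We bound the left side by Maurey's sampling argument, as in the margin bounds of [17]. Let $\beta$ range over $2^{-1},\dots,2^{-\lceil\log_2m\rceil}$, and put
$$t=\lceil18\ln(8m)/\beta^2\rceil,\qquad q_\beta=(t\ln(2N)+2\ln m)/m.$$
A *candidate* is an average of $t$ signed coordinate vectors, and there are at most $(2N)^t$ candidates. By a union bound, the following holds with probability at least $1-1/m$. For every $\beta$, each candidate $\nu'$ with $|\langle\nu',\chi_{j,i}\rangle|\le\beta/3$ for all $i$ has $\Pr_\chi[|\langle\nu',\chi\rangle|>\beta/3]\le q_\beta$. Assume that it holds.

Let $\nu$ be orthogonal to the chosen stripes, with $\|\nu\|_1=1$. Let $\nu'$ be the average of $t$ independent signed coordinate vectors with mean $\nu$. For each fixed $\chi$, Hoeffding's inequality gives $\Pr[|\langle\nu'-\nu,\chi\rangle|>\beta/3]\le1/(4m)$. By a union bound and Markov's inequality, some candidate is within $\beta/3$ of $\nu$ on all chosen stripes, and also on a random stripe except with probability $1/m$. Hence $\Pr_\chi[|\langle\nu,\chi\rangle|>\beta]\le q_\beta+1/m$, and
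$$\mathbb E\langle\nu,\chi\rangle^2\le m^{-2}+\sum_\beta4\beta^2(q_\beta+1/m)=O\big(\log N\cdot\log^2m/m\big).$$
For the stated $m$ this is at most $4\tau^2/\pi^2$, and (4) completes the proof. □

Since $m$ is much larger than $L$, almost every choice is good at all levels. One good choice serves all inputs.

The stripes also have short descriptions. Only $w_j\omega/(2\pi)$ and $b/(2\pi)$ modulo $1$ matter. As $b$ is uniform, truncating these numbers to $O(\log(mN/w_0))$ bits changes no value on $V_j$, with probability at least $1-1/m$.

### 4.2 The Algorithm

**Algorithm 1.**

1. Fix good stripes for all levels, and set all counters to zero.
2. When $x$ is inserted, increase $|P|$ by one and add $\langle S_j(x),\chi_{j,i}\rangle$ to counter $(j,i)$, for all $j$ and $i$. When $x$ is deleted, subtract the same amounts.
3. On demand, let $\widehat C_M$ be the maximum of $C_M(Q)$ over all data sets $Q$ with the stored sketch. Return a set $M$ in the box that minimizes $\widehat C_M$.

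**Theorem 2.** *There is an $\alpha$-approximation algorithm, both dynamic and order-independent, that uses*

(a) *$k^{1+O(1/\alpha^2)}(\alpha\Lambda)^{O(1)}$ bits for any $\alpha\ge2$;*

(b) *$O_{\alpha,\delta}\big(k^{e(\alpha)+\delta}\Lambda^{O(1)}\big)$ bits for any $\alpha>1$ and $\delta>0$, where $e(\alpha)=\big(\frac{\alpha^2+1}{\alpha^2-1}\big)^2$.*

*The constants in the exponents are absolute, and the bounds include the description of the stripes.*

*Proof.* If $k\ge\Delta^d$, store $P$ itself. Otherwise $\log_2k\le\Lambda$, and we run Algorithm 1 with $a=\alpha/(1+26\eta)$. Theorem 1 gives $C_M(P)\le\widehat C_M\le\alpha C_M(P)$ for all $M$ in the box, so the output is an $\alpha$-approximation.

A counter of level $j$ is a multiple of $1/\max(w_j,1)$ of absolute value at most $n$. It takes $O(\log(n\Delta))$ bits. By (1) and Lemma 2, the total memory is $kK(a\Lambda\eta^{-1}\log K)^{O(1)}$.

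Write $K_i=e^{u_i^2/2+u_iz}$, so that $K\le K_1K_2$. As $z\le u_2/2$, we have $K_2\le(4dL/\eta)^8$.

For (a), take $\eta=1/50$. Then $a>1.3$, and $\ln K_1\le u_1^2+z^2/2=O(1+\alpha^{-2}\ln k)$.

For (b), take a constant $\eta$ so small that $a>1$ and $e(a)<e(\alpha)+\delta$. Then
$$\ln K_1=\frac{4a^2}{(a^2-1)^2}\ln k+O_{\alpha,\delta}\big(1+\sqrt{\ln k}\big),$$
and $1+4a^2/(a^2-1)^2=e(a)$. □

## 5 Memory Lower Bounds

We first show that an algorithm with $s$ bits can distinguish data sets in only $s$ linear directions. We then construct inputs whose difference avoids those directions. The auxiliary symbols of Sections 3 and 4 are reused with new meanings. We write $\nu_+$ and $\nu_-$ for the positive and negative parts of a vector $\nu$.

### 5.1 Inputs That Share a State

**Lemma 3.** *Let $X\subseteq U$ have $N\ge2$ points, let $0<\theta<1$, and let $n\ge(N/\theta)^C$ for a large absolute constant $C$. For every dynamic or order-independent algorithm with $s$ bits, there are a subspace $W\subseteq\mathbb R^X$ with $\dim W\le s$ and a number $\lambda\in[N,(N/\theta)^C]$ with the following property.*

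*Let $p,q\in\mathbb R^X$ be nonnegative, with $p-q\perp W$ and $\|p\|_1+\|q\|_1\le4$. Then two valid streams of length at most $(N/\theta)^C$ lead to the same state and produce data sets $P,Q$ on $X$ with*
$$\|P/\lambda-p\|_1+\|Q/\lambda-q\|_1\le\theta.$$

*Proof.* Put $\kappa=1/(16N^2)$, $\beta=\kappa/(4\sqrt N)$, $\lambda=\beta R$ and $B=\lceil2\sqrt{NR}\rceil+1$. Choose the integer $R=(N/\theta)^{O(1)}$ so that $4NB\le\theta\lambda$.

*The subspace.* Identify subsets of $X$ with vectors in $\{0,1\}^X$, and insert their points in a fixed order. From any state, at least $2^{N-s}$ subsets lead to one common state. Let $A_1$ be such a family for the initial state. For a dynamic algorithm, let $A_i$ be such a family for the state reached through $A_1,\dots,A_{i-1}$. For an order-independent algorithm, let $A_i=A_1$ for all $i$.

Let $\Phi_i=\mathbb E(v-v')(v-v')^{\mathsf T}$ for independent uniform $v,v'\in A_i$, and let $\Phi=\frac1R\sum_{i\le R}\Phi_i$. Define $W$ as the span of the eigenvectors of $\Phi$ with eigenvalue below $\kappa$.

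Suppose $W$ contains a subspace of dimension $s+1$. That subspace has a basis $f_1,\dots,f_{s+1}$ with $\|f_l\|_\infty\le1$ that forms the identity matrix on some coordinates $x_1,\dots,x_{s+1}$. To obtain it, take a minor of largest absolute determinant and use Cramer's rule. Then $\sum_lf_l^{\mathsf T}\Phi f_l<N^2\kappa=1/16$. So for some $i$ and some $v'\in A_i$,
$$\mathbb E_{v\in A_i}\sum_l\langle f_l,v-v'\rangle^2<1/16.$$
At least three quarters of the vectors $v\in A_i$ therefore satisfy $|\langle f_l,v-v'\rangle|<1/2$ for all $l$. If two of them agree outside $x_1,\dots,x_{s+1}$, they differ by less than $1$ at each $x_l$, so they are equal. Thus $\frac34\cdot2^{N-s}\le2^{N-s-1}$, a contradiction. Hence $\dim W\le s$.

*A walk from $q$ to $p$.* Since $p-q\perp W$, there is $y$ with $\Phi y=p-q$ and $\|y\|_2\le4/\kappa$. Independently for each $i\le R$, draw a uniform pair $(v,v')$ from $A_i\times A_i$. Keep its order with probability $(1+\beta\langle y,v-v'\rangle)/2\in[0,1]$, and swap it otherwise. Call the result $(v_i,v_i')$. Then $\mathbb E(v_i-v_i')=\beta\Phi_iy$.

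Let $Z_0=\lceil\lambda q\rceil+B\mathbf 1$ and $Z_i=Z_{i-1}+v_i-v_i'$. Kolmogorov's inequality and a union bound over coordinates give an outcome with $\|Z_i-\mathbb EZ_i\|_\infty\le B-1$ for all $i$. Put $Q=Z_0$ and $P=Z_R$. As $\mathbb EZ_R=Z_0+\lambda(p-q)$, we have $P\ge0$ and
$$\|P-\lambda p\|_1+\|Q-\lambda q\|_1\le4NB\le\theta\lambda.$$

*Dynamic algorithms.* The streams $v_1,\dots,v_R$ and $v_1',\dots,v_R'$ reach the same state. Continue both by inserting $Z_0$ and then deleting $\sum_iv_i'$. They produce $P$ and $Q$, and every deletion is valid.

*Order-independent algorithms.* Here $\mathbb EZ_i=Z_0+(i/R)\lambda(p-q)\ge B\mathbf 1$, so $Z_i\ge\mathbf 1$ for all $i$. Thus $Z_{i-1}-v_i'$ is a data set. Inserting it after $v_i'$ gives $Z_{i-1}$, and inserting it after $v_i$ gives $Z_i$. Since $v_i$ and $v_i'$ have the same state, so do $Z_{i-1}$ and $Z_i$. By induction, so do $Q$ and $P$. □

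### 5.2 Large Approximation Ratios

The hard inputs are clouds of points around cosets of a linear code. The large dual distance of the code removes the low frequencies from their difference, and the width of the clouds damps the high frequencies.

**Theorem 3.** *There are absolute constants $c,C,k_0>0$ with the following property. Let $\alpha\ge1$, $k\ge k_0$, $d\ge4\log_2k$ and $n\ge(\alpha k)^C$. Every dynamic or order-independent $\alpha$-approximation algorithm uses at least $c\,\alpha^{-2}k^{1+c/\alpha^2}$ bits, even for $\Delta=2$.*

*Proof.* Let $\ell=\lfloor\log_2k\rfloor-2$, $J=\lfloor k/2^\ell\rfloor\in\{4,\dots,7\}$ and $k'=J2^\ell$. Then $k'\le k<5k'/4$. Put $\xi=4\ell$, $X=\{0,1\}^\xi$ (padded with zeros to lie in $U$), $N=2^\xi$ and $\theta=1/(100\alpha)$. Apply Lemma 3 with accuracy $\theta/2$, and let $\Pi$ be the orthogonal projection onto $W$. Since $2^\ell>k/8$, it suffices to refute
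$$s\le\theta^2\,2^\ell e^{\theta^2\ell/2}/8.\tag{5}$$

*The centers.* Work over $\mathbb F_2$. Choose a uniform $\ell\times\xi$ matrix $H$ and independent uniform shifts $a_1,\dots,a_{2J}\in X$. The *centers* are the points $a_i+yH$ with $y\in\mathbb F_2^\ell$. Those with $i\le J$ form the first family, and the others form the second. Consider two events.

- $E_1$: no nonzero $w$ of Hamming weight $|w|\le\xi/32$ has $Hw=0$.
- $E_2$: the $2k'$ centers have pairwise Hamming distance above $\xi/8$.

Hamming balls of radii $\xi/32$ and $\xi/8$ have at most $2^{0.201\xi}$ and $2^{0.544\xi}$ points. So $E_1$ fails with probability at most $2^{0.201\xi-\ell}$. The differences between centers are at most $196\cdot2^\ell$ vectors, each uniformly distributed. So $E_2$ fails with probability at most $196\cdot2^{\ell-0.456\xi}$. Both bounds tend to zero as $k$ grows.

*The clouds.* Let $\mu_1$ be the distribution of a uniform center of the first family after each bit is flipped independently with probability $\theta^2$. Define $\mu_2$ likewise, and let $\nu=\mu_1-\mu_2$. For the character $\chi_w(x)=(-1)^{w\cdot x}$,
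$$\langle\nu,\chi_w\rangle=\mathbf 1[Hw=0]\,(1-2\theta^2)^{|w|}\cdot\frac1J\Big(\sum_{i\le J}\chi_w(a_i)-\sum_{i>J}\chi_w(a_i)\Big).$$
This vanishes for $w=0$. For fixed $H$, the other coefficients have mean zero, are uncorrelated, and have second moments at most $\mathbf 1[Hw=0]e^{-4\theta^2|w|}$. Under $E_1$, only weights $|w|>\ell/8$ occur. Moreover, $\Pr[Hw=0]=2^{-\ell}$ for $w\ne0$.

Now use $\nu=N^{-1}\sum_w\langle\nu,\chi_w\rangle\chi_w$ and $\sum_w\|\Pi\chi_w\|_2^2=N\dim W$. We obtain
$$\mathbb E\big[\mathbf 1_{E_1}\|\Pi\nu\|_1^2\big]\le N\,\mathbb E\big[\mathbf 1_{E_1}\|\Pi\nu\|_2^2\big]\le s\,2^{-\ell}e^{-\theta^2\ell/2}\le\theta^2/8.$$
By Markov's inequality, some outcome satisfies $E_2$ and $\|\Pi\nu\|_1\le\theta/2$.

Put $p=\mu_1+(\Pi\nu)_-$ and $q=\mu_2+(\Pi\nu)_+$. Then $p-q=\nu-\Pi\nu\perp W$. Lemma 3 gives data sets $P,Q$ on which the algorithm has a common output $M$, with
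$$\|P/\lambda-\mu_1\|_1\le\theta,\qquad\|Q/\lambda-\mu_2\|_1\le\theta.$$

*No output serves both.* The bit flips move a center by expected Euclidean distance at most $\theta\sqrt\xi$, and $X$ has diameter $\sqrt\xi$. Each family has $k'\le k$ centers, so $\mathrm{OPT}(P)$ and $\mathrm{OPT}(Q)$ are at most $2\theta\lambda\sqrt\xi$.

By $E_2$, each median is within distance $\sqrt{\xi/32}$ of at most one center. At least $2k'-k>3k'/4$ centers are therefore farther than this from $M$. One family, say the first, contains at least $3k'/8$ of them. The function $f=\min(\operatorname{dist}(\cdot,M),\sqrt\xi)$ is $1$-Lipschitz, so
$$C_M(P)/\lambda\ge\langle\mu_1,f\rangle-\theta\sqrt\xi\ge\tfrac38\sqrt{\xi/32}-2\theta\sqrt\xi>0.04\sqrt\xi.$$
But $\alpha\,\mathrm{OPT}(P)/\lambda\le0.02\sqrt\xi$. This refutes (5). □

**Corollary 1.** *Among dynamic or order-independent algorithms with $k\Lambda^{O(1)}$ bits, the best ratio that can be guaranteed for all $d,\Delta,n$ is $\Theta(\sqrt{\log k/\log\log k})$.*

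*Proof.* For $k<\Delta^d$, apply Theorem 2(a) with $\alpha^2=\log k/\log\log k$, and use $\log_2k\le\Lambda$. For larger $k$, store $P$. Conversely, for $\alpha\le\sqrt{\log k}$, Theorem 3 applies with $\Lambda=O(\log^2k)$. It forces $k^{c/\alpha^2}\le(\log k)^{O(1)}$. □

### 5.3 Ratios Close to One

The *approximate degree* of $f:\{0,1\}^m\to\{0,1\}$ is the least degree of a real polynomial within $1/3$ of $f$ at every point. We use the following result.

**Fact 1** (Sherstov [22, Theorem 1.1]). *For every $\delta>0$ there is a constant $t$ such that, for all large $m$, some DNF formula on $m$ variables with at most $t$ literals per term has approximate degree $\Omega_\delta(m^{1-\delta})$.*

If $f$ has approximate degree $D$, linear programming duality gives a function $\psi$ with $\|\psi\|_1=1$ and $\langle\psi,f\rangle>1/3$ that is orthogonal to all polynomials of degree below $D$.

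Jayaram *et al.* [24] used Fact 1 to bound the dimension of embeddings of maximum inner products. The first two steps below are an argument of that kind, based on the pattern matrix method [23], and we claim no novelty for them. Lemma 3 and the last two steps transfer it to streaming algorithms that output medians.

**Theorem 4.** *For every $\delta\in(0,1)$ there is $c_\delta>0$ such that, for every sufficiently small $\epsilon>0$, there is $C$ with the following property. If $k\ge C$, $d\ge C\log k$, $\Delta\ge C\log k$ and $n\ge k^C$, then every dynamic or order-independent $(1+\epsilon)$-approximation algorithm uses at least $k^{c_\delta\epsilon^{-2+\delta}}$ bits.*

*Proof.* Apply Fact 1 with $\delta/2$ and $m=\lfloor1/(2\cdot10^4\,t\epsilon^2)\rfloor\ge16t$. We get a formula $f$ of approximate degree $D=\Omega_\delta(\epsilon^{-2+\delta})$, with dual function $\psi$. By splitting terms, assume that each has exactly $t$ variables. Let $b=\lfloor(k/2)^{1/t}/m\rfloor$.

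*Step 1: the points.* Take orthonormal vectors $e_{i,v}$ for $i\in[m]$ and $v\in[b]$. Identify each $x\in X=[b]^m$ with $m^{-1/2}\sum_ie_{i,x_i}$, and let $N=b^m$. For each $t$-set $I\subseteq[m]$ and each $v\in[b]^I$, let $c_{I,v}=t^{-1/2}\sum_{i\in I}e_{i,v_i}$. There are at most $k/2$ such points. Define
$$r_1^2=2-\frac{2t}{\sqrt{mt}},\qquad r_0^2=2-\frac{2(t-1)}{\sqrt{mt}},\qquad\gamma=r_0-r_1.$$
Then $100\epsilon\le1/\sqrt{2mt}\le\gamma\le1/\sqrt{mt}$. The distance from $x$ to $c_{I,v}$ is $r_1$ if $x_I=v$, and is at least $r_0$ otherwise.

On two new axes, place points $o_0,o_1$ with $\|o_i\|_2^2=r_i^2-1$. Then $o_i$ is at distance $r_i$ from every $x$ and every $c_{I,v}$, and $1\le\|o_0-o_1\|_2\le\sqrt2$. On $k$ further axes, place remote points $z_1,\dots,z_k$ of norm $200$. Finally, let $z'=\frac{201}{200}z_1$.

This configuration has $k^{O_\epsilon(1)}$ points and bounded diameter. By the Johnson–Lindenstrauss lemma [26] and rounding, it has a copy in $U$ in which, after a change of unit, every distance is correct to within $\zeta=\gamma/1000$. We use this copy from now on. Apply Lemma 3 to $X$ with $\theta=1/10$, and let $\Pi$ project onto the span of $W$ and $\mathbf 1$. We shall refute
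$$(s+1)\,2^mb^{-D}\le1/225.\tag{6}$$
For large $k$ this gives $s\ge k^{D/(2t)}$, as required.

*Step 2: a hidden difference.* Choose $y:[m]\times[b]\to\{0,1\}$ uniformly. Write
$$y(x)=(y(i,x_i))_{i\le m},\qquad F(x)=f(y(x)),\qquad\nu_y(x)=2^m\psi(y(x))/N.$$
Then $\mathbb E\|\nu_y\|_1=1$ and $\mathbb E\langle\nu_y,F\rangle>1/3$. The Fourier coefficients $\hat\psi(I)$ of $2^m\psi$ have absolute value at most $1$ and vanish for $|I|<D$. Hence
$$\mathbb E\,\nu_y(x)\nu_y(x')=N^{-2}\sum_{|I|\ge D}\hat\psi(I)^2\,\mathbf 1[x_I=x'_I].$$
The matrix $(\mathbf 1[x_I=x'_I])_{x,x'}$ has operator norm $Nb^{-|I|}$. By (6),
$$\mathbb E\|\Pi\nu_y\|_1^2\le N\,\mathbb E\|\Pi\nu_y\|_2^2\le(s+1)2^mb^{-D}\le1/225.$$
For $\nu=\nu_y-\Pi\nu_y$, it follows that
$$\mathbb E\big[\langle\nu,F\rangle-\|\nu\|_1/4\big]>\tfrac13-\tfrac1{15}-\tfrac14\cdot\tfrac{16}{15}=0.$$

Fix a $y$ for which the bracket is positive, and scale $\nu$ so that $\|\nu\|_1=2$. Then $p=\nu_+$ and $q=\nu_-$ are probability vectors with $p-q\perp W$ and $\langle p-q,F\rangle>1/2$. Lemma 3 gives $P,Q$ with a common state and
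$$|P|,|Q|\le1.1\lambda,\qquad\langle Q-P,1-F\rangle\ge0.4\lambda.\tag{7}$$

*Step 3: forcing a choice.* Let $H$ consist of the following points:

- every $c_{I,v}$ whose bits $y(i,v_i)$, $i\in I$, satisfy a term of $f$ with variable set $I$;
- the point $o_0$;
- enough remote points $z_1,z_2,\dots$ to make $|H|=k-1$.

Adding $o_1$ to $H$ lowers the cost of a point $x\in X$ by $\gamma(1-F(x))$, up to an error of $2\zeta$.

Append $\lceil2\lambda\rceil$ copies of $o_1$ to both streams. Let $\Gamma_P$ and $\Gamma_Q$ be the savings from adding $o_1$ to $H$ in the two resulting data sets. By (7), $\Gamma_Q-\Gamma_P\ge0.39\gamma\lambda$.

Next append copies of $z'$ to both streams, so that the saving $\Gamma$ from adding $z'$ to $H$ is within $1$ of $(\Gamma_P+\Gamma_Q)/2$. Since $\lambda\ge N$ is large,
$$\Gamma_P+0.15\gamma\lambda\le\Gamma\le\Gamma_Q-0.15\gamma\lambda.\tag{8}$$
At most $3.5\lambda$ copies are needed. Each data set now has at most $7\lambda$ points, all within distance $1.5$ of $H$.

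Finally, append $\lceil22\lambda/\zeta\rceil$ copies of each point of $H$. The two streams have length $k^{O_\epsilon(1)}$, both optima are at most $11\lambda$, and the algorithm returns the same set $M$ for both.

*Step 4: no output serves both.* The cost of $M$ is at most $22\lambda$, so each point of $H$ has a median within distance $\zeta$. These medians are distinct, because the points of $H$ are more than $2\zeta$ apart. Moving them onto $H$ gives a set $H\cup\{g\}$ whose cost on each input is at most
$$\mathrm{OPT}+11\epsilon\lambda+7\zeta\lambda<\mathrm{OPT}+0.15\gamma\lambda.\tag{9}$$

If $g$ is within distance $50$ of $z'$, it saves at most $\Gamma$ relative to $H$. On the input built from $Q$, this contradicts (8) and (9).

Otherwise $g$ does not serve $z'$, and replacing $g$ by $o_1$ does not raise the cost. To see this, let $r=\|g-o_1\|_2$. The copies of $o_1$ gain at least $2\lambda\min(r,0.99)$, while the points of $X$ lose at most $1.1\lambda\min(r,1.5)$, which is no larger. So $g$ saves at most $\Gamma_P$ on the input built from $P$. This again contradicts (8) and (9). □

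**Corollary 2.** *In either model, let $e^*(\alpha)$ be the infimum of the exponents $e$ for which $O(k^e\Lambda^{C})$ bits, for some $C$, suffice for ratio $\alpha$. Then $e^*(\alpha)=1+\Theta(\alpha^{-2})$ for $\alpha\ge2$, and $e^*(1+\epsilon)=\epsilon^{-2+o(1)}$ as $\epsilon\to0$.*

*Proof.* Theorem 2 gives the upper bounds, since $e(1+\epsilon)=O(\epsilon^{-2})$. For a fixed ratio, Theorems 3 and 4 apply with $\Lambda=O(\log^2k)$. □

## 6 Related Work

For insertion-only streams, the line of work begun in [2, 3] has reached a number of memory words independent of $n$ using randomization [6]. Deterministic coresets appear in [5]. These algorithms depend on the arrival order, as do the cell-merging heuristics of [1], so our lower bounds do not apply to them.

Dynamic geometric streams were introduced by Indyk [7]. Randomized $(1+\epsilon)$-approximations were found for fixed dimension in [8] and for high dimension in [9]. Guo *et al.* [10] use $\tilde O(kd\operatorname{poly}(1/\epsilon))$ space against adaptive adversaries. Theorem 3 shows that no deterministic algorithm matches this space, for any constant ratio. Our fractional assignment $S_j$ is a simple relative of their Lipschitz assignments. Padaki *et al.* [25] prove a near-optimal lower bound for another high-dimensional dynamic problem, the diameter.

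Indyk and Price [11] connected $k$-medians with sparse recovery of grid counts, and Backurs *et al.* [12] developed the connection. Our bound on $\|\nu_j\|_1$ is the usual null space argument of that area. Compressive clustering uses random Fourier features, with guarantees for separated centers [13]. Stripes are the one-bit features of Schellekens and Jacques [14]. The exponent $e(\alpha)$ also occurs in data-independent near neighbor search [15], and coverage can be viewed as an analytic form of the asymmetric filters used there.

Reductions from dynamic algorithms to linear sketches are due to Ganguly [18] and Li *et al.* [19], and to Jiang *et al.* [20] for streams of polynomial length. Lemma 3 is an elementary substitute that suffices for deterministic algorithms and also covers order-independent ones. Khot and Naor [21] used cosets of codes with large distance and large dual distance to prove nonembeddability of transportation cost. Theorem 3 adds noise to such cosets, which produces the exponent above one.

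## 7 Conclusion

We have determined how the memory of deterministic dynamic or order-independent $k$-medians algorithms grows with $k$, up to factors polynomial in $d\log(n\Delta)$. The exponent is $1+\Theta(\alpha^{-2})$ for ratios $\alpha\ge2$ and $\epsilon^{-2+o(1)}$ for ratio $1+\epsilon$. Signed sums of grid counts attain these bounds without any dominance assumption.

We have not addressed running time, which was a main concern of [1]. An update touches every counter, the polynomial in $d\log(n\Delta)$ has high degree, and a query is an exhaustive search. It remains open to obtain the same trade-off with explicit stripes and fast queries, and to find the exact function $e^*(\alpha)$.
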